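# Congestion Collapse in Mobile Edge Computing: Age-of-Information Lower Bounds for the Nested Index Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang, Zhang and Wang proposed a *nested index policy* for minimizing the *Age-of-Information* (AoI) of $N$ users on $M$ heterogeneous edge servers. Their guarantee is asymptotic optimality under a global attractor assumption. We show that without this assumption the policy has no constant-factor guarantee, even for identical users.

Let $\tau$ be the minimum computing time. For fixed server speeds, a cyclic schedule has AoI $O(\tau N/M)$. With uniformly random tie-breaking, we prove three lower bounds for the index policy.

1. If replicated servers are priced separately and $N\ge 8M$, the long-run AoI is at least $\frac18(N/2M)^\tau$. This holds from low initial prices, and from every initial condition when the speeds are small and $\tau$ is large.
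2. If equal servers share a price, the attractor assumption is false for every heterogeneous system with $N>M$ and large $\tau$. From a stale initial state, the AoI is $\Omega((N/M)^\tau)$ for a time exponential in the system scale.
3. With shared prices and two suitably close speeds, the long-run AoI is $\Omega(\tau)$ times the optimum, at every scale and from every initial condition.

Unbounded ratios persist under every tie-breaking rule, for suitable initial conditions or sufficiently small price steps.

## I. Introduction

### A. Motivation

In *mobile edge computing* (MEC), a status update must be processed before it is useful. Chen *et al.* [1] model the processing time as a fixed minimum followed by a geometric time whose rate depends on the server. A task may move between servers, but it is lost if it goes unserved for one slot.

Their scheduler maintains server prices. Each user bids its *nested index* for each server, a maximum-weight matching assigns the servers, and the dual variables of the matching update the prices. Lemma 1 of [1] states that this policy approaches the relaxed optimum as the system is replicated, provided that its fluid limit has a global attractor. The assumption is described as mild but is not verified.

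**Question 1.** *Can the attractor assumption be removed, at least at the cost of a constant factor in AoI?*

We answer this question negatively. Since [1] does not specify which optimal matching is used, we also ask:

**Question 2.** *Can a better tie-breaking rule provide such a guarantee?*

### B. Solution Approach

During the minimum computing time all servers are equally useful, so a user never bids more for one server than the price of another. All sufficiently stale users in this phase therefore submit identical bids, whatever their progress. The matching discards partly computed tasks, which keeps users stale. The prices do not correct the overload, because the bids only repeat the current prices. Our contributions are as follows.

- *Structure of the index.* We bound the exact nested index and determine it for stale users in the minimum computing phase (Proposition 1). No indexability or threshold property is assumed.
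- *Exponential lower bounds.* Under uniform tie-breaking, we give conditions for AoI exponential in $\tau$. The bound is a long-run bound under separate prices (Theorem 1). Under shared prices it lasts exponentially long from a stale start, and it refutes the attractor assumption (Theorem 2).
- *Long-run loss with shared prices.* For two close speeds and uniform tie-breaking, the loss is unbounded in $\tau$, uniformly over scales and initial conditions (Theorem 3).
- *Arbitrary tie-breaking.* We give two settings with scarce fast servers in which every tie-breaking rule has an unbounded loss (Theorem 4).

## II. Related Work

### A. Age-of-Information

For a single type of channel, conditions under which Whittle's policy is asymptotically age-optimal are given in [5], [6]. Zou *et al.* [3] introduced the partial index and its matching scheme for heterogeneous channels, on which the nested index builds. Zamir and Hou [4] learn such indices for general resources. We know of no earlier unbounded lower bound for this family of policies.

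### B. Restless Multi-Arm Bandit

Weber and Weiss [7] showed that Whittle's policy can fail to be asymptotically optimal. Verloop [8] proved asymptotic optimality of priority policies under an attractor assumption. Arbitrarily large losses for Whittle's policy are known in other models [9], [10].

The closest example is that of Hong *et al.* [11]. They construct an eight-state arm for which random tie-breaking erases progress, and they observe almost zero reward in simulation. The same loss of progress appears here. We prove that the nested index creates these ties in the MEC model, and that they persist despite adaptive prices.

### C. Mobile Edge Computing

Yang *et al.* [2] extend [1] to preemptive and non-preemptive scheduling and again argue through the fluid limit. We study the model of [1], in which tasks can be dropped. Ni and Tripathi [12] observe that costly preemption can destabilize the Gittins policy in an inference queue. Our comparison of the times needed to enter and leave congestion follows the classical bistability picture for ALOHA [13].

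## III. System Model

### A. System Overview

There are $N$ identical users and $M<N$ servers. Each server has a *speed* in $(0,1)$. Let $p$ and $\bar p$ be the smallest and largest speeds, and let $F$ be the number of servers of speed $\bar p$. In each slot $t=0,1,\dots$, a server serves at most one user and a user occupies at most one server.

A user has state $s=(\Delta,w)$ with $0\le w<\Delta$. Here $\Delta$ is its age, and $w$ is the number of slots spent on its current task. Fix an integer $\tau\ge1$. The user is *ready* if $w\ge\tau$ and *unready* otherwise. It is *idle* if $w=0$, so idle users are unready. The transitions are as follows.

- An unserved user moves to $(\Delta+1,0)$.
- A served unready user moves to $(\Delta+1,w+1)$.
- A ready user served at speed $p_k$ completes independently with probability $p_k$ and moves to $(w+1,0)$. Otherwise it moves to $(\Delta+1,w+1)$.

This is the model of [1], with $w=\Delta-D$ and $\tau=\tau^{\min}+1$.

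### B. Problem Formulation

The cost of a policy is
$$
V=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\bar\Delta(t),\qquad \bar\Delta(t)=\frac1N\sum_n\Delta_n(t).
$$
Let $V^*$ be its infimum over feasible policies. The system at *scale* $r$ contains $r$ copies of every user and server of a base system. We write
$$
\rho=M/N,\qquad L=\tau+1/p,\qquad \Gamma(x)=2L+2\sqrt{xL}.
$$

### C. Single-User MDP

The servers are divided into at least two *price classes*. Class $k$ has $M_k$ servers of speed $p_k$ and a price $\nu_k\ge0$. We treat two conventions.

- Under *separate pricing*, every server is its own class. This is the literal reading of [1].
- Under *shared pricing*, servers of equal speed form one class, as channels of one type do in [3].

A single user pays its age plus the price of the server it uses. Its Bellman equation is $\gamma+h(s)=\min_{k\ge0}\mu_k(s)$, where action $0$ is to go unserved and
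$$
\begin{aligned}
\mu_0(s)&=\Delta+h(\Delta+1,0),\\
\mu_k(s)&=\Delta+\nu_k+h(\Delta+1,w+1)-p_k\,g(s)\,\mathbf 1\{w\ge\tau\},\\
g(s)&=h(\Delta+1,w+1)-h(w+1,0).
\end{aligned}\tag{1}
$$
Here $\gamma$ is the optimal average cost. We take the standard solution from [14], the theory used in [1]. Thus $h$ is a vanishing-discount limit of relative value functions and is bounded below. We normalize it by $h(\tau+1,0)=0$.

**Lemma 1.** *We have $V^*\le(\lceil N/M\rceil+1)L$ and $\gamma\le\Gamma(\min_k\nu_k)$.*

The proof is in Appendix A.

## IV. Index-Based Policy

### A. Nested Index

**Definition 1** ([1, Definition 5]). The nested index is
$$
I_k(s,\nu)=\inf\{x\ge0:\ k\text{ is not optimal at }s\text{ when }\nu_k\text{ is replaced by }x\}.
$$

We study this exact index, not the approximation in [1, Proposition 2]. Put $c_k=\min_{j\ne k}\nu_j$ and $C_0=3(\tau+2)^2/p^2$.

**Proposition 1.** *Let $s=(\Delta,w)$.*

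*(i) If $s$ is unready, then $I_k\le c_k$.*

*(ii) Suppose $\Delta\ge\Gamma(c_k)$. If $s$ is unready, or if $w=\tau$ and $p_k=\bar p$, then $I_k\ge c_k$.*

*(iii) If $s$ is ready and $j\ne k$, then*
$$
I_k\le\begin{cases}(\nu_j-p_j+p_k)^+,&p_k\le p_j,\\ \nu_j+(p_k-p_j)C_0(\Delta+\nu_j),&p_k\ge p_j.\end{cases}
$$

*(iv) Suppose $p\tau\ge1$ and $a\ge\tau$. If $s$ is idle and $\Delta\le a$, then $I_k\le16a^2/\tau$.*

The proof is in Appendix B.

We call an unready user *blind* if $I_k=c_k$ for every $k$. By (i) and (ii), an unready user is blind once its age reaches $\Gamma(\nu_{(2)})$, where $\nu_{(2)}$ is the second-smallest price.

### B. Nested Index Policy

Fix a step size $0<\beta\le1/2$. In every slot, Algorithm 1 of [1] does the following.

1. It computes the indices at the current prices.
2. It selects an assignment of maximum total index.
3. It sets $\nu\leftarrow(1-\beta)\nu+\beta\lambda$, where $\lambda$ is an optimal dual vector for the capacity constraints.

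Indices are nonnegative, so we take assignments that fill all servers. *Uniform tie-breaking* selects uniformly among the optimal ones. The dual problem minimizes $\sum_kM_k\lambda_k+\sum_nz_n$ subject to $\lambda_k+z_n\ge I_k(s_n,\nu)$ and $\lambda,z\ge0$. Our results hold for every choice of optimal dual. Complementary slackness gives
$$
\lambda_k\le I_k(s_n,\nu)\quad\text{whenever user }n\text{ is assigned to class }k.\tag{2}
$$
From now on, $V$ denotes the cost of this policy.

**Lemma 2.** *Use uniform tie-breaking, and suppose that a slot has at least $Y>M$ blind users. Given the past, any fixed set $S$ of unready users is entirely served with probability at most $(M/Y)^{|S|}$.*

Suppose that all ages are at least $A$ at time $t_0$. Call a user *lucky* at time $t\ge t_0$ if one of its tasks, started at or after $t_0$, either is ready at $t$ or was started after $t-A$ and has completed. Every user that is ready or younger than $A$ at time $t$ is lucky, apart from at most $M$ users that had a task in progress at $t_0$.

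**Lemma 3.** *Use uniform tie-breaking and condition on the history at $t_0$. The probability that every slot in $[t_0,t)$ has at least $Y>M$ blind users, and that at least $j$ users are lucky at $t$, is at most*
$$
\binom Nj\Big[(M/Y)^\tau(A+1/p)\Big]^j .
$$

Both lemmas are proved in Appendix C.

## V. Lower Bounds

### A. Separate Pricing

**Theorem 1.** *Use separate pricing and uniform tie-breaking, with $r\ge2$ and $N\ge8M$. Suppose that either*

*(a) the initial prices satisfy $\Gamma(\max_k\nu_k)\le\tau N/(4M)$; or*

*(b) the initial prices are arbitrary, $\bar p\le F/(5000M)$, and $\tau$ exceeds a constant depending only on the base system.*

*Then, from every initial state,*
$$
V\ge\frac18\Big(\frac N{2M}\Big)^{\tau}.
$$

The proof is in Appendix D. By Lemma 1, $V^*$ grows at most linearly in $\tau$.

The base of the exponential cannot be improved by more than a factor of two. At zero prices, all indices and duals remain zero, so a given user is served with probability $\rho$ independently across slots. Each block of $\tau+2$ slots then starts and completes a task with probability at least $(1-\rho)\rho^{\tau+1}p$. In this case $V=O(\tau\rho^{-\tau-1}/p)$.

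### B. Fluid Limit under Shared Pricing

Shared prices can rise, but the largest price can rise only when ready tasks fill an entire class. Congestion makes that event rare.

**Theorem 2.** *Use shared pricing and uniform tie-breaking, with at least two distinct speeds. Let $\theta=\min\{1/(2\tau),\min_kM_k/N\}$. Suppose that all users start idle with ages at least $A\ge\Gamma(\max_k\nu_k(0))$, and that*
$$
2\rho^\tau(A+1/p)\le\theta/e^2.\tag{3}
$$
*Then, for every user $n$ and all $t\ge B>0$,*
$$
\mathbb P\{\Delta_n(t)\le B\}\le2B\rho^\tau+te^{-\theta N}.\tag{4}
$$
*In particular, $\mathbb E\Delta_n(t)\ge\rho^{-\tau}/16$ whenever $\rho^{-\tau}\le t\le e^{\theta N}/4$.*

The proof is in Appendix E.

For any fixed base system, (3) holds for large $\tau$ if $A$ is polynomial in $\tau$. This covers a start at the optimal multipliers $\nu^*$ of the relaxed problem. Indeed, $\nu^*$ maximizes $N\gamma-\sum_kM_k\nu_k$, which is positive at zero. Hence $M_k\nu_k^*\le N\Gamma(\nu_k^*)$, so $\nu^*_k=O(L)$.

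The attractor assumption requires every fluid trajectory to approach the relaxed optimum. At that optimum, at least half of the users have age at most $2V^*$. Letting $r\to\infty$ in (4) bounds this fraction by $4V^*\rho^\tau$ at every fixed $t\ge2V^*$, and this tends to zero with $\tau$. **The assumption therefore fails for every heterogeneous base system with $N>M$, once $\tau$ is large and ties are broken uniformly.**

### C. Long-Run Average under Shared Pricing

Theorem 2 leaves open the possibility that a finite system eventually recovers. The next result shows that the long-run loss can also be unbounded.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\tau$ there is $\varepsilon\in(0,\tau^{-2}]$ such that the base system with 16 users and two servers of speeds $1/\tau$ and $1/\tau+\varepsilon$ satisfies*
$$
V\ge c\tau^2,\qquad V^*\le18\tau
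$$
*under shared pricing and uniform tie-breaking. This holds for every $r\ge1$, every $\beta\in(0,1/2]$, and all initial states and prices.*

The proof is in Appendix F. These speeds satisfy the condition $p_2-p_1\le p_2^2$ used in the indexability proof of [1].

### D. Arbitrary Tie-Breaking

On a slow server, a ready task bids strictly less than a blind user in the settings below. No tie-breaking rule can then protect it.

**Theorem 4.** *The following hold for every tie-breaking rule, including randomized and history-dependent rules.*

*(a) Use separate pricing with $r\ge2$ and $N\ge8M$. Let all prices start at the same value $x>0$, where $\Gamma(x)\le A:=\tau N/(4M)$. Let all users start idle with ages at least $A$. Then $V\ge N/(4F)$, so $V/V^*=\Omega(M/(FL))$.*

*(b) Use shared pricing with $\tau=2$. For every $m\ge136$ there is $\varepsilon>0$ such that the following holds for the base system with $4m$ users, $m-1$ servers of speed $1/2$ and one server of speed $1/2+\varepsilon$. For every $r$ and every $\beta\le\beta_0(m,r)$, where $\beta_0(m,r)>0$, and from all initial states and positive initial prices,*
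$$
V\ge\lfloor m/68\rfloor/16,\qquad V^*\le20.
$$

The proof is in Appendix G.

## VI. Conclusion

The guarantee of [1] cannot be made unconditional, even if asymptotic optimality is weakened to a constant factor. The obstruction is the minimum computing time, during which the nested index of a stale user carries no information about its age or progress.

Two questions remain open for shared pricing. The first is whether the long-run loss can be exponential in $\tau$. The second is whether Theorem 4(b) holds with a step size independent of $r$.

## Appendix A: Proof of Lemma 1

Both policies below run every task to completion. Let $X$ be a service time, so $\mathbb EX\le L$. Let $Z$ be the time between consecutive starts of one user. In both cases $Z$ is independent of the next service time, and $\operatorname{Var}Z\le(\mathbb EZ)^2$. The renewal-reward formula bounds the average age by
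$$
\mathbb EX+\frac{\mathbb EZ^2}{2\,\mathbb EZ}\le L+\mathbb EZ.
$$

For $V^*$, let each server cycle through its own group of at most $\lceil N/M\rceil$ users. Then $\mathbb EZ\le\lceil N/M\rceil L$.

For $\gamma$, use a cheapest class, of price $x$, and wait $b=\lfloor\sqrt{xL}\rfloor$ slots after each completion. The average age is at most $2L+b$. The average payment is at most $xL/(b+1)\le\sqrt{xL}$. ∎

## Appendix B: Proof of Proposition 1

We first record three facts. Each follows by comparing discounted policies and passing to the limit.

First, $h(\Delta,w)$ is nondecreasing in $\Delta$, because a younger user can copy an older one.

Second, $g(s)\ge1$ for ready $s$. A user at $(w+1,0)$ can stay idle while a user at $(\Delta+1,w+1)$ keeps its task. The first user pays no price and is younger by at least one. If the task completes, their states coincide. If it is dropped, both are idle and the first is still younger.

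Third, $g(s)\le C_0(\Delta+\nu_j)$ for ready $s$ and every class $j$. From any state, repeat one unserved slot followed by $\tau+1$ slots on class $j$, until a completion occurs. This reaches $(\tau+1,0)$ in a time $T$ with $\mathbb ET\le\kappa:=(\tau+2)/p$ and $\mathbb ET^2\le2\kappa^2$. Hence
$$
h(\Delta,w)\le\kappa(\Delta+\nu_j)+\kappa^2.
$$
The bound on $g$ follows because $h(w+1,0)\ge h(\tau+1,0)=0$.

*Parts (i) and (iii).* Suppose that $k$ is optimal at price $x$. Then $\mu_k\le\mu_j$. By (1), this means $x\le\nu_j$ for unready $s$, and $x\le\nu_j+(p_k-p_j)g(s)$ for ready $s$. Apply the bounds on $g$.

*Part (ii).* Give class $k$ any price $x\le c_k$. Then $\gamma\le\Gamma(x)\le\Delta$. By (1), class $k$ is at least as good as every other class at all states with progress $w$.

Suppose that action $0$ is optimal at $s$. Take it, and then follow optimal actions. Since $w\le\tau$, no completion can occur before the user is next served at progress $w$. Until then the path is deterministic, and its costs are at least $\gamma$ and increase without bound. Since $h$ is bounded below, this service occurs after a finite number $j$ of slots. Therefore
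$$
\gamma+h(s)\ge\gamma+h(\Delta+j,w)=\mu_k(\Delta+j,w)\ge\mu_k(s),
$$
where the last step uses the monotonicity of $h$. Thus $k$ is optimal at every $x\le c_k$.

*Part (iv).* Let $0<x<I_k$ and give class $k$ the price $x$. Then $k$ is optimal at $s$, and by (i) all prices are at least $x$. Let $d\le a$ be the smallest age at which starting a task is optimal. Define
$$
\Phi(b)=h(b,0)+\sum_{i=1}^{b-1}(i-\gamma).
$$
The Bellman equation gives $\Phi(b)\le\Phi(b+1)$, with equality for $b<d$. So $\Phi(d)=\min\Phi$.

Start a task optimally at $(d,0)$ and act optimally until the user is idle again, after $T$ slots. Let $P$ be the total payment. The time $T$ has a geometric tail and $h$ grows at most linearly, so we may iterate the Bellman equation. This gives $\Phi(d)=\mathbb EW$, where
$$
W=\begin{cases}
P+\Phi(d+T)\ \ge\ \Phi(d)+x,&\text{if the task is dropped},\\[2pt]
P+\Phi(T)+\sum_{i=T}^{d+T-1}(i-\gamma)\ \ge\ \Phi(d)+x\tau-d\gamma,&\text{if it completes}.
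\end{cases}
$$
Hence $x\tau\le d\gamma\le a\Gamma(x)$. Put $y=\sqrt{x\tau}$. Since $L\le2\tau$ and $\tau\le a$, we obtain $y^2\le4a^2+3ay$, so $y\le4a$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

*Lemma 2.* Fix $u\in S$. Among the optimal assignments that serve $S\setminus\{u\}$, let $\mathcal X$ be those that serve $u$ and let $\mathcal X'$ be the rest.

In a member of $\mathcal X$, replace $u$ by any of the at least $Y-M$ unserved blind users. By Proposition 1(i), the weight does not decrease, so the result lies in $\mathcal X'$. Each member of $\mathcal X'$ arises in at most $M$ ways. Thus $(Y-M)|\mathcal X|\le M|\mathcal X'|$, and the conditional probability of serving $u$ is at most $M/Y$. Induction on $|S|$ completes the proof. ∎

*Lemma 3.* A lucky user has a start time $u\in[t_0,t-\tau]$ such that it is served while unready in slots $u,\dots,u+\tau-1$. If $u\le t-A$, it is also served without completing in slots $u+\tau,\dots,t-1$.

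Fix $j$ users and their start times, and condition slot by slot. By Lemma 2, each required unready service contributes a factor of at most $M/Y$. Each required failure contributes a factor of at most $1-p$. Summing over one user's start times gives at most $(M/Y)^\tau\big(A+\sum_{i\ge0}(1-p)^i\big)$. A union bound over the sets of $j$ users finishes the proof. ∎

## Appendix D: Proof of Theorem 1

The *frequency* of a random set of slots is the upper limit of its expected fraction of $[0,T)$. We use two elementary lemmas.

**Lemma 4.** *Let slots be marked according to the history at their start, and let $H>A$ be positive integers. Suppose that after any marked slot $t$, with conditional probability at least $\pi$, no slot in $[t+A,t+H)$ is marked. Then marked slots have frequency at most $A/(\pi H)$.*

*Proof.* Let $t_1$ be the first marked slot, and let $t_{i+1}$ be the first marked slot at or after $t_i+A$. The intervals $[t_i,t_i+A)$ cover all marked slots. Also $\sum_{i:t_i<T}\min(t_{i+1}-t_i,H)\le T+H$. Taking expectations gives $\pi H\,\mathbb E\#\{i:t_i<T\}\le T+H$. ∎

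**Lemma 5.** *Let $x,y\in\mathbb R_+^2$ satisfy $y_1\le x_2$ and $y_2\le x_1+\xi$, with $\xi\ge0$. Let $x^+=(1-\beta)x+\beta y$. In the Euclidean norm, $\|x^+\|\le\|x\|+\beta\xi$. If also $\min(y_1,y_2)\le\|x\|/8$, then $\|x^+\|\le(1-\beta/8)\|x\|+\beta\xi$.*

*Proof.* The first claim follows from the triangle inequality. For the second, let $y_k\le\|x\|/8$ and let $j$ be the other coordinate. The vector $((1-\beta)x_k,\ (1-\beta)x_j+\beta x_k)$ has squared norm at most
$$
(1-\beta+\beta^2)\|x\|^2\le(1-\beta/4)^2\|x\|^2.
$$
The remaining terms add at most $\beta\|x\|/8+\beta\xi$ to the norm. ∎

Since $r\ge2$, every server $k$ has a *twin* $k'$ of the same speed. Proposition 1(i), (iii) and (2) give $\lambda_k\le\nu_{k'}$ and $\lambda_{k'}\le\nu_k$. So neither the largest price nor $\|(\nu_k,\nu_{k'})\|$ ever increases.

**Reduction.** Let $\delta$ be the frequency of slots with fewer than $N/2$ blind users, and put $B=\frac12(2\rho)^{-\tau}$. A user of age at most $B$ at time $t\ge B$ has completed a task started in the last $B$ slots. By Lemma 2, the probability that this happens while all those slots have at least $N/2$ blind users is at most $B(2\rho)^\tau=1/2$. Hence
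$$
V\ge B\,(1/2-B\delta).
$$
It suffices to prove $B\delta\le1/4$.

**Case (a).** Let $A=\tau N/(4M)$. At a time $t\ge A$, each user younger than $A$ has used at least $\tau$ server-slots within the last $A$ slots. There are at most $MA/\tau=N/4$ such users, and at most $M$ users are ready. All other users are blind, so $\delta=0$.

**Case (b).** Take $\tau\ge1/p$, and set $a=4\tau N/F$ and $\omega=16a^2/\tau$. A *young start* is the service of an idle user of age at most $a$.

*Step 1: young starts occur infinitely often, almost surely.* We describe a scenario of bounded length that forces a young start. Its conditional probability is bounded below, whatever the history.

First, let no task complete for $\lceil\Gamma(\max_k\nu_k(0))\rceil$ slots. From then on, let every served ready task complete. After the first such slot, every user has $w\le\tau$. Call the at most $M$ users that completed in this slot *exceptional*. Call a user *old* if it has not yet completed in the scenario. By Proposition 1(ii), an old user bids at least $c_k$ on every fastest server $k$.

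Suppose that the next $3\tau N/F$ slots contain no young start. Any completion in this period leaves age $\tau+1$, so that user stays of age at most $a$ and is not served again in the period. There are thus at most $N$ further completions.

Divide time into rounds of $\tau+1$ slots. In each round choose a set $S$ of $\lceil F/2\rceil$ old users, or all old users if fewer remain. In each slot select an optimal assignment that serves as many still-old members of $S$ as possible. There are two cases.

- Some still-old member is left out. Then every fastest server holds a ready task or another such member, since otherwise we could swap the missing member in. So at least $F/2$ tasks complete in that slot.
- No such member is ever left out. Then all of $S$ completes in the round.

After at most $2N/F+1$ rounds, no old user remains. Only exceptional users can now be served, so all of them are served in every slot. Within one more round one of them completes, and the next slot must contain a young start. This is a contradiction, because $(2N/F+2)(\tau+1)+1\le3\tau N/F$ for $\tau\ge4$.

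Each prescribed assignment has probability at least $N^{-M}$. Each slot's prescribed outcomes have probability at least $\min(p,1-\bar p)^M$. This proves Step 1.

*Step 2: two prices become low.* Some server $k$ receives infinitely many young starts. At each of them, $\lambda_k\le\omega$ by Proposition 1(iv) and (2). By Lemma 5 with $\xi=0$, the norm $\|(\nu_k,\nu_{k'})\|$ eventually falls below $8\omega$.

Let $t^*$ be the first time at which some twin pair has norm at most $8\omega$. It is almost surely finite, and $\nu_{(2)}\le8\omega$ from then on. Since $\Gamma(8\omega)\le4\tau+32a\le33a$, every unready user of age at least $A:=\lceil33a\rceil\le133\tau N/F$ is blind after $t^*$.

*Step 3: congestion dominates.* Mark the slots $t\ge t^*$ with fewer than $N/2$ blind users. From a marked slot $t$, no task completes for $A$ slots with probability at least
$$
(1-\bar p)^{MA}\ge e^{-2\bar pMA}\ge e^{-\tau N/16}.
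$$
On this event, all ages are at least $A$ at $t_0=t+A$. At the first marked slot from $t_0$ onward, at least $N/2-M\ge N/4$ users are lucky. For large $\tau$, Lemma 3 bounds the probability that this happens at any given time by
$$
2^N\big[4^{-\tau}(A+\tau)\big]^{N/4}\le e^{-\tau N/4}.
$$
Lemma 4 therefore applies with $\pi=\frac12e^{-\tau N/16}$ and $H=A+\lfloor\frac12e^{\tau N/4}\rfloor$. Slots before $t^*$ have frequency zero, so $\delta\le4Ae^{-3\tau N/16}$.

Finally, $M\ge2$ gives $N\ge16$ and $B\le(N/4)^\tau\le e^{\tau N/8}$. Thus $B\delta\le4Ae^{-\tau}\le1/4$ for large $\tau$. The number $A$ does not depend on $r$, so the required size of $\tau$ does not either. ∎

## Appendix E: Proof of Theorem 2

Take $t_0=0$, and let $\sigma$ be the first time with at least $\theta N$ lucky users. Before $\sigma$, fewer than $\min_kM_k$ users are ready, so every class serves an unready user. By (2), $\lambda_k\le c_k$ for all $k$, and the largest price does not increase. Hence every user that is not lucky is blind.

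Set $Y=(1-\theta)N$. Since $(1-\theta)^\tau\ge1/2$, we have $(M/Y)^\tau\le2\rho^\tau<1$. Lemma 3 with $j=\lceil\theta N\rceil$, together with (3), gives
$$
\mathbb P\{\sigma=u\}\le\Big(\frac{eN}j\cdot\frac{\theta}{e^2}\Big)^j\le e^{-\theta N}
$$
for every $u$. Thus $\mathbb P\{\sigma<t\}\le te^{-\theta N}$.

On $\{\sigma\ge t\}$, the event $\Delta_n(t)\le B$ requires $\tau$ consecutive unready services beginning in one of the last $B$ slots. By Lemma 2, this has probability at most $2B\rho^\tau$. This proves (4). Taking $B=\rho^{-\tau}/8$ gives the last claim. ∎

## Appendix F: Proof of Theorem 3

We begin with an argument that holds for every tie-breaking rule. Consider two classes of speeds $p$ and $p+\varepsilon$, with $p\tau\ge1$. Fix an integer $a\ge\tau$ and put
$$
\omega=16a^2/\tau,\qquad A=68a\ge\Gamma(32\omega),\qquad C_1=C_0(1+N/F).
$$
A young start is again the service of an idle user of age at most $a$. Call a slot *calm* if $\|\nu\|\le16\omega$ and $\bar\Delta\le3a$. Call it *falling* if $\|\nu\|>16\omega$ and it contains a young start.

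The youngest user on a fast server has age at most $N\bar\Delta/F$. So Proposition 1 and (2) give
$$
\lambda_1\le\nu_2,\qquad\lambda_2\le\nu_1+\varepsilon C_0(\nu_1+N\bar\Delta/F).
$$
In a falling slot, also $\min(\lambda_1,\lambda_2)\le\omega$. By Lemma 5, the potential $\Psi=\ln\max(\|\nu\|,8\omega)$ satisfies
$$
\Psi(t+1)-\Psi(t)\le\beta\varepsilon C_1\bar\Delta(t)-\tfrac\beta8\mathbf 1\{t\text{ is falling}\}.\tag{5}
$$
The mean age grows by at most one per slot. Hence, after a calm slot $t$,
$$
\|\nu\|\le32\omega\ \text{ on }[t,t+H],\qquad\text{provided that }\ \beta\varepsilon C_1H(3a+H)\le\ln2.\tag{6}
$$

**Lemma 6.** *If $\varepsilon\le1/(32C_1a^2)$ and calm slots have frequency at most $1/(4a)$, then $V\ge a/16$.*

*Proof.* We may assume $V\le a$. Summing (5) shows that falling slots have frequency at most $8\varepsilon C_1V\le1/(4a)$. Divide time into blocks of $a$ slots. In the limit, at least half of the blocks, in expectation, contain no calm or falling slot. Consider such a block.

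If one of its slots has $\bar\Delta>3a$, then $\bar\Delta>a$ throughout the preceding block.

Otherwise the block contains no young start. Each user then completes at most one task started in the block, since a start following such a completion within the block would be young. Split the block at the start of this task, if there is one. For some $i$, the user's ages in the block sum to at least $\frac12i^2+\frac12(a-i)^2\ge a^2/4$.

In both cases, the block or its predecessor has average age at least $a/4$. Each block is counted at most twice, so $V\ge a/16$. ∎

Now take $N=16r$, $M=2r$, $p=1/\tau$ and $a=\lfloor\tau^2/5000\rfloor$. Choose $\varepsilon\le\tau^{-2}$ small enough for Lemma 6, and for (6) with $H=A+\tau+1$ and $\beta=1/2$. This choice depends only on $\tau$.

From a calm slot $t$, no task completes for $A$ slots with probability at least
$$
(1-2/\tau)^{2rA}\ge e^{-8rA/\tau}\ge e^{-r\tau/8}.
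$$
Condition on this event and put $t_0=t+A$. Let $E$ be the event that every ready task served in slot $t_0+\tau$ completes. Then $\mathbb P(E)\ge\tau^{-2r}$. On $E$, all tasks in progress at $t_0$ have ended by time $t_0+\tau+1$.

Let $\sigma\ge t_0$ be the first time at which at least $r$ users are lucky or $E$ is known to have failed. We claim that $\|\nu\|\le32\omega$ on $[t_0,\sigma)$. Through time $t_0+\tau+1$, this follows from (6). From then until $\sigma$, every ready user is lucky, so fewer than $r$ users are ready. Both classes then serve an unready user, and Lemma 5 with $\xi=0$ shows that $\|\nu\|$ does not increase.

Thus each slot in $[t_0,\sigma)$ has at least $N-M-r\ge N/2$ blind users of age at least $A$. None of these slots is calm. For large $\tau$, Lemma 3 bounds the probability that the lucky count triggers $\sigma$ at a given time by
$$
2^{16r}\big[4^{-\tau}(A+\tau)\big]^r\le e^{-r\tau}.
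$$
Hence $\sigma\ge t_0+\lfloor e^{r\tau/2}\rfloor$ with conditional probability at least $\tau^{-2r}-e^{-r\tau/2}\ge e^{-r\tau/8}$.

Apply Lemma 4 with $\pi=e^{-r\tau/4}$ and $H=A+\lfloor e^{r\tau/2}\rfloor$. Calm slots have frequency at most $Ae^{-r\tau/4}$. For large $\tau$, this is at most $1/(4a)$ for all $r\ge1$. Lemma 6 gives $V\ge a/16$, and Lemma 1 gives $V^*\le9L=18\tau$. ∎

## Appendix G: Proof of Theorem 4

*Part (a).* The count in case (a) of Appendix D now holds from time zero, so at most $N/4$ users are ever younger than $A$. Suppose that all prices equal $x$. Then at least $N/2$ users are blind, and one of them is unserved. Its dual variable $z_n$ is zero, so $\lambda_k\ge x$ for every $k$. The twin bound gives $\lambda_k\le x$. By induction, all prices equal $x$ forever.

By Proposition 1(iii), a ready task bids less than $x$ on every server that is not fastest. No optimal assignment places it there, because the unserved blind user bids $x$. So at most $F$ tasks complete per slot. For $t\ge N/(2F)$, at most $N/2$ users have age at most $N/(2F)$. Hence $V\ge N/(4F)$, and Lemma 1 gives the ratio.

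*Part (b).* Use the notation of Appendix F with $a=\lfloor m/68\rfloor$, so that $A\le m$. Here $N=4mr$, $M=mr$ and $F=r$. Fix $\varepsilon\le1/4$ as required by Lemma 6. This choice depends only on $m$.

Put $\pi=4^{-MA}$ and $H=\lceil4aA/\pi\rceil$. Choose $\beta_0\le1/2$ so that (6) holds for this $H$ whenever $\beta\le\beta_0$. Prices remain positive because $\beta<1$.

From a calm slot $t$, no task completes for $A$ slots with probability at least $\pi$. On this event, we show by induction that at most $r$ tasks complete in each slot of $[t+A,t+H)$.

Suppose that at most $r$ tasks completed in each of the preceding $A$ slots. Then at most $rA\le M$ users are younger than $A$, and at most $M$ users are ready. By (6), at least $2M$ users are blind, so one of them is unserved. This user bids $\nu_2>0$ on the slow class, whereas a ready task bids at most $(\nu_2-\varepsilon)^+<\nu_2$. Therefore only the $r$ fast servers can complete tasks, which proves the induction step.

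Throughout this interval $\bar\Delta\ge3A/4>3a$, so no slot is calm. By Lemma 4, calm slots have frequency at most $A/(\pi H)\le1/(4a)$. Lemma 6 gives $V\ge a/16$, and Lemma 1 gives $V^*\le5L=20$. ∎
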